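# Minimax Exploration in Linear MDPs with Adversarial Confounding Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear Markov decision processes in which an adaptive adversary chooses each initial state and shifts the rewards by a baseline of size at most $R$. The known regret bound for this problem grows as $T^{3/4}$ in the number of steps $T$, and it relies on a default action. We give a polynomial-time algorithm that needs no default action and whose regret has leading term $\widetilde O(RdH\sqrt T)$, where $d$ is the dimension and $H$ the horizon. For constant $R$, this matches the lower bound for linear MDPs without confounding. We also show that for large $T$ the minimax regret is $\widetilde\Theta(dH\sqrt T+Rd\sqrt{HT})$, attained by an exponential-time variant. Baselines as large as $\sqrt H$ therefore leave the optimal rate unchanged.

## 1 Introduction

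When a reinforcement learning (RL) agent serves people, much of the reward it observes reflects circumstances it cannot affect. Such a baseline does not change which policy is best. It can, however, bias the regressions that the agent uses to find that policy.

Anonymous [2021] formalized this problem as a linear MDP with confounding rewards. Their algorithm, ACVI, isolates the linear reward by occasionally playing a default action, and has regret $\widetilde O(d^2H^{3/2}T^{3/4})$. Without confounding, the optimal rate is now known to be $\widetilde\Theta(dH\sqrt T)$ [Zhou et al., 2021; He et al., 2023].

Closing this gap raises two difficulties. A default action can be expensive, so the agent should randomize only among plausible actions. Such randomization reveals only reward *differences*, whereas value iteration backs up reward levels.

We address both with Pair-Randomized Value Iteration (PRVI), and prove three results.

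1. In polynomial time, PRVI has regret $\widetilde O(RdH\sqrt T)$ plus a term that is polylogarithmic in $T$.
2. An exponential-time variant has leading term $\widetilde O(dH\sqrt T+Rd\sqrt{HT})$, which is optimal in $d$, $H$, $T$ and $R$.
3. The additive term above is a polynomial of very high degree in $R,d,H$. A simpler tuning avoids it and has regret $\widetilde O((RdH+(dH)^{5/2})\sqrt T)$ in polynomial time.

PRVI has three ingredients. It tosses a fair coin between two actions, chosen so that a value function *unknown to the agent* is optimistic. It uses each coin as an instrument for all later rewards. Finally, a few scouting episodes make the errors in these instruments second order.

## 2 Related Work

**Exploration in linear MDPs.** Jin et al. [2020] analyzed optimistic least-squares value iteration. He et al. [2023] and Agarwal et al. [2023] reached the leading term $\widetilde O(dH\sqrt T)$, and Zhao et al. [2026] obtained a variance-adaptive bound with additive term $\widetilde O(d^5H^4)$. None of these results allows confounding. We borrow the decomposition of a regression target around $V^\star$ [Azar et al., 2017; He et al., 2023], variance and uncertainty weights [Zhou et al., 2021; Zhou and Gu, 2022; He et al., 2022], and reward-free exploration [Wang et al., 2020].

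**Confounded rewards in bandits.** Greenewald et al. [2017] and Krishnamurthy et al. [2018] remove a baseline by randomizing, and the latter obtain $\widetilde O(d\sqrt T)$ regret. Kim et al. [2025] give sharp rates for a fixed set of arms. Chowdhury et al. [2023] randomize between two arms. Pairing a greedy arm with an optimistic challenger is familiar from dueling bandits [Bengs et al., 2022]. Our estimator combines the use of sequential randomization in G-estimation [Robins, 2004] with successor features [Barreto et al., 2017].

**Adversarial MDPs.** With a fixed initial state and an oblivious baseline, our model is an adversarial linear MDP. For that problem, Liu et al. [2024] obtain $\sqrt T$ regret inefficiently, and Liu et al. [2026] obtain $\widetilde O(d^5H^4\sqrt T)$ in polynomial time; see also Kulkarni et al. [2026] and Levy et al. [2026]. That model has more general rewards than ours. The guarantee of Liu et al. [2026] covers neither adversarial initial states nor adaptive baselines.

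## 3 Problem Setting

### 3.1 Episodic reinforcement learning

There are $K$ episodes of length $H$, and $T=HK$. The action set $\mathcal A$ is finite. The state space is arbitrary, and a state may encode its step. The transition kernels are $P_h$ and the unconfounded rewards are $r_h$. We write $P_hg(s,a)$ and $\mathbb V_hg(s,a)$ for the mean and variance of $g$ at the next state.

The value functions $V^\pi_h,Q^\pi_h,V_h^\star,Q_h^\star$ refer to $r_h$. If $\pi_k$ is the randomized policy used in episode $k$, then

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big).\tag{1}$$

### 3.2 Linear MDP with confounding rewards

**Assumption 1.** A known feature map satisfies $\|\phi(s,a)\|\le1$. For every bounded $g$ we have $P_hg=\phi^\top w_h(g)$ with $\|w_h(g)\|\le\sqrt d\|g\|_\infty$. Also $r_h=\phi^\top\theta_h$, with $|r_h|\le1$ and $\|\theta_h\|\le\sqrt d$. The agent observes

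$$y_h^k=r_h(s_h^k,a_h^k)+f_h^k+\varepsilon_h^k,\qquad |f_h^k|,\ |\varepsilon_h^k|\le R,\tag{2}$$

for a known $R\ge1$. Before episode $k$, an adversary who has seen the entire past chooses $s_1^k$ and $f_1^k,\dots,f_H^k$. The noise $\varepsilon_h^k$ has mean zero given everything up to and including $a_h^k$.

The baseline adds the same amount to the value of every policy, so (1) is also the regret for the observed rewards. Let $\mathcal F_k$ contain the past and the adversary's choices for episode $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

This model contains that of Anonymous [2021]. Their linear reward is switched off at a default action $a_{0,h}$, so it is linear in the $2d$ features $(\phi,\phi\mathbb 1\{a\ne a_{0,h}\})/\sqrt2$. Their independent sub-Gaussian noise can be drawn in advance and merged into $f$. Outside an event of probability $\delta$, one may then take $R=1+r_{\max}+\sigma\sqrt{2\log(2T/\delta)}$.

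## 4 Optimism from Reward Differences

Consider a finite set of choices with scores $Q(a)$ and vectors $\Psi(a)$, and a seminorm $N$. Ties are always broken in a fixed order. The **pair rule** sets

$$\begin{gathered}a^+=\arg\max_aQ(a),\qquad a^-=\arg\max_a\{Q(a)+N(\Psi(a)-\Psi(a^+))\},\\ \bar\Psi=\frac{\Psi(a^+)+\Psi(a^-)}2,\qquad\Delta=\frac{\Psi(a^+)-\Psi(a^-)}2,\qquad V=\frac{Q(a^+)+Q(a^-)}2+3N(\Delta).\end{gathered}\tag{3}$$

**Proposition 1.** If $|u^\top\psi|\le N(\psi)$ for all $\psi$, then $\max_a\{Q(a)+u^\top\Psi(a)\}\le V+u^\top\bar\Psi$. In particular, $0\le V-\max_aQ(a)\le3N(\Delta)$.

*Proof.* For every $a$,

$$Q(a)+u^\top(\Psi(a)-\bar\Psi)\le Q(a)+N(\Psi(a)-\Psi(a^+))+N(\Delta)\le Q(a^-)+3N(\Delta)\le V.$$

The last claim follows from the case $u=0$ and the definition of $V$. ∎

We now put this rule inside value iteration. Fix estimated transition operators $\hat P_j$, bonuses $b_j\ge0$ and a level $L\ge2H$. Let $\Pi_t$ be projection onto the Euclidean ball of radius $t$. Given $\vartheta=(\vartheta_1,\dots,\vartheta_H)$, the routine $\mathrm{Plan}(\vartheta,N)$ starts from $V_{H+1}=0$ and computes, for $j=H,\dots,1$,

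$$\begin{gathered}Q_j=\mathrm{clip}_{[-L,L]}\big(\phi^\top\vartheta_j+\hat P_jV_{j+1}+b_j\big),\\ \Psi_{j,h}=0\ \ (h<j),\qquad\Psi_{j,j}=\phi,\qquad\Psi_{j,h}=\Pi_{1+(h-j)/H}\big(\hat P_j\bar\Psi_{j+1,h}\big)\ \ (h>j).\end{gathered}\tag{4}$$

Here $\hat P_j$ acts coordinatewise, and $\Psi_{j,h}(s,a)$ predicts the feature at step $h$. At each state $s$, the routine applies (3) to $Q_j(s,\cdot)$ and the stacked vectors $\Psi_j(s,\cdot)\in\mathbb R^{dH}$. This defines $a_j^\pm(s)$, $\bar\Psi_j(s)$, $\Delta_j(s)$ and $V_j(s)$. The resulting policy $\pi$ plays each of $a_j^\pm(s)$ with probability $1/2$.

The function $V_j$ need not be optimistic. Instead, put $u=\theta-\vartheta$ and consider

$$U_j=V_j+u^\top\bar\Psi_j,\qquad\tilde Q_j=Q_j+u^\top\Psi_j,\qquad U_{H+1}=0.$$

**Proposition 2.** Suppose that $\sum_h\|u_h\|\le L/4$ and that, for all $j,s,a$,

$$\Big|\hat P_jV_{j+1}+\sum_{h>j}u_h^\top\Psi_{j,h}-P_jU_{j+1}\Big|\le b_j.\tag{5}$$

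Let $\bar b_j=2\min\{b_j,L\}$. Then:

1. $U_1\le V_1^\pi+\mathbb E^\pi\sum_j\big(\bar b_j(s_j,a_j)+3N(\Delta_j(s_j))\big)$.
2. If $|u^\top\psi|\le N(\psi)$ for all $\psi$, then $U_1\ge V_1^\star$.
3. If $N=0$, then $U_1\ge V_1^\star-4H\sum_h\|u_h\|$.

*Proof.* Since $\|\Psi_{j,h}\|\le2$, we have $|u^\top\Psi_j|\le L/2$. Hence $|\tilde Q_j|\le3L/2$, and $\tilde Q_j$ is obtained by clipping

$$\tilde Q_j^\circ=r_j+\hat P_jV_{j+1}+\sum_{h>j}u_h^\top\Psi_{j,h}+b_j$$

to an interval that contains $[-H,H]$. By (5), $0\le\tilde Q_j^\circ-r_j-P_jU_{j+1}\le2b_j$.

It follows that $\tilde Q_j-Q_j^\pi\le\bar b_j+P_j(U_{j+1}-V_{j+1}^\pi)_+$. Moreover, $U_j$ is the average of $\tilde Q_j$ over $a_j^\pm$, plus $3N(\Delta_j)$. Unrolling gives part 1.

If $U_{j+1}\ge V_{j+1}^\star-t$ with $t\ge0$, then $\tilde Q_j\ge Q_j^\star-t$. In part 2, Proposition 1 gives $U_j\ge\max_a\tilde Q_j$. In part 3, $a_j^+=a_j^-$ maximizes $Q_j$, so $U_j\ge\max_a\tilde Q_j-4\sum_h\|u_h\|$. Both parts follow by backward induction. ∎

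## 5 Pair-Randomized Value Iteration

The pair rule is discontinuous, so we round its inputs to keep the class of regression targets finite. Assume $K\ge2d$. Let $\lfloor\cdot\rceil$ round each entry to the grid $K^{-2}\mathbb Z$. If $A\succeq K^{-1}I$, then $A/2\preceq\lfloor A\rceil\preceq3A/2$. Therefore

$$|x|_A:=2\|x\|_{\lfloor A\rceil^{-1}}\quad\text{satisfies}\quad\|x\|_{A^{-1}}\le|x|_A\le3\|x\|_{A^{-1}}.\tag{6}$$

Each episode is either a *main* episode or a *scouting* episode. We write $\phi_h=\phi(s_h,a_h)$ and omit the episode index when it is clear. Matrices and estimates change only between episodes.

### 5.1 Estimating the linear reward component

Starting from $\Sigma_h=\lambda I$ and $q_h=0$, we maintain

$$\hat\theta_h=\lfloor\Sigma_h^{-1}q_h\rceil,\qquad N(\psi)=\beta\sum_h|\psi_h|_{\Sigma_h}.$$

A main episode tosses fair coins $\xi_j\in\{\pm1\}$ for $j$ in an index set $J$. Each coin selects one member of a pair, whose half-difference is $\Delta_j$. Section 5.3 supplies a center $c_h$. After the episode we set

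$$\begin{gathered}e_h=y_h-(\phi_h-c_h)^\top\hat\theta_h,\qquad\nu_{j,h}=\min\{1,\gamma'/\|\Delta_{j,h}\|_{\Sigma_h^{-1}}\},\\ \Sigma_h\mathrel{+}=\sum_{j\in J}\nu_{j,h}\Delta_{j,h}\Delta_{j,h}^\top,\qquad q_h\mathrel{+}=\sum_{j\in J}\nu_{j,h}\Delta_{j,h}\big(\Delta_{j,h}^\top\hat\theta_h+\xi_je_h\big).\end{gathered}\tag{7}$$

The coins are independent of the baseline. So the baseline causes no bias, however inaccurate $\Delta_{j,h}$ may be.

### 5.2 Estimating the transitions

We use weighted ridge regression:

$$\Lambda_j=\tau I+\sum_{i<k}\omega_j^i\phi_j^i\phi_j^{i\top},\qquad\hat w_j(g)=\Lambda_j^{-1}\sum_{i<k}\omega_j^i\phi_j^i\,g(s_{j+1}^i),\qquad\hat P_jg=\phi^\top\lfloor\hat w_j(g)\rceil.$$

The bonus is $b_j=\alpha|\phi|_{\Lambda_j}+\alpha'|\phi|_{\Lambda_j}^2$. In a main episode, with $V$ taken from the executed plan, the weights are

$$\bar\sigma_j^2=\mathrm{clip}_{[1,H^2]}\big(\hat P_jV_{j+1}^2-(\hat P_jV_{j+1})^2\big)(s_j,a_j),\qquad\omega_j=\min\{\bar\sigma_j^{-2},\gamma/\|\phi_j\|_{\Lambda_j^{-1}}\}.\tag{8}$$

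### 5.3 Scouting

The scout tests whether everything reachable from $s_1$ is already known to coarse accuracy. It uses only past scouting episodes. From them it forms

$$G_h=I+\sum_i\phi_h^i\phi_h^{i\top},\qquad\Gamma_h=I+\sum_ix_h^ix_h^{i\top},\qquad\tilde P_hg=\phi^\top\Big\lfloor G_h^{-1}\sum_i\phi_h^i\,g(s_{h+1}^i)\Big\rceil,$$

where $x_h^i$ is the centered feature defined in Algorithm 1.

For a deterministic policy $\pi$, define $F_{h,h}^\pi(s)=\phi(s,\pi_h(s))$ and $F_{j,h}^\pi(s)=\Pi_1\big(\tilde P_jF_{j+1,h}^\pi(s,\pi_j(s))\big)$ for $j<h$. Let $\pi^0$ be any fixed deterministic policy, and put $c_h=\lfloor F_{1,h}^{\pi^0}(s_1)\rceil$. Let $\pi^1$ be greedy in the recursion

$$W_{H+1}=0,\qquad W_h=\max_a\ \mathrm{clip}_{[0,4H]}\big(\kappa^{-1}|\phi|_{G_h}+|\phi-c_h|_{\Gamma_h}+\tilde P_hW_{h+1}\big).$$

### 5.4 Our algorithm

**Algorithm 1 (PRVI).** In each episode, observe $s_1$ and compute $c_h$, $W_h$ and $\pi^1$.

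1. **If $W_1(s_1)>\kappa^{22}$, scout.** Follow $\pi^0$ or $\pi^1$, each with probability $1/2$. Put $m_h=\frac12(F_{1,h}^{\pi^0}+F_{1,h}^{\pi^1})(s_1)$ and $x_h=\phi_h-m_h$. Set $\omega_h=\tau$, $\Sigma_h\mathrel{+}=\tau x_hx_h^\top$ and $q_h\mathrel{+}=\tau x_hy_h$.
2. **Otherwise, play a main episode**, and then apply (7) and (8). One of the following variants is used throughout.
   - *Stepwise*, with $J=\{1,\dots,H\}$. Run $\mathrm{Plan}(\hat\theta,N)$. At step $j$, play $a_j^{\xi_j}(s_j)$ and record $\Delta_j=\Delta_j(s_j)$.
   - *Episodewise*, with $J=\{0\}$. Run $\mathrm{Plan}(\vartheta,0)$ for every grid vector $\vartheta$ with $\max_h\|\vartheta_h-\hat\theta_h\|_{\Sigma_h}\le\beta$. Give $\vartheta$ the vector $\bar\Psi_1^\vartheta(s_1)$ and the score $V_1^\vartheta(s_1)+(\hat\theta-\vartheta)^\top\bar\Psi_1^\vartheta(s_1)$. Apply (3) with $N$ to obtain $\vartheta^\pm$ and $\Delta_0$. Follow the plan of $\vartheta^{\xi_0}$.

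The stepwise variant evaluates functions only at observed states. It therefore takes a number of arithmetic operations polynomial in $d,H,K,|\mathcal A|$. The episodewise variant takes time exponential in $dH$.

## 6 Regret Analysis

Fix $\delta\in(0,1)$. Let $\iota=\log(3RdHK/\delta)$ and $L=8\beta H/\sqrt\lambda$.

**Theorem 1.** Set $\kappa=K^{-1/100}$ and

$$\lambda=1,\quad\tau=\kappa^{24},\quad\gamma=\kappa^{48},\quad\gamma'=\kappa^{49},\quad\alpha=36\sqrt{d\iota},\quad\alpha'=\kappa^{-1},\quad\beta=100R\sqrt{d\iota}.$$

There is an absolute constant $C$ such that, under Assumption 1, each of the following holds with probability at least $1-\delta$.

(a) Stepwise PRVI has $\mathrm{Regret}(K)\le C\iota\,RdH\sqrt T+(2RdH\iota)^C$.

(b) Episodewise PRVI has $\mathrm{Regret}(K)\le C\iota\big(dH\sqrt T+Rd\sqrt{HT}\big)+(2RdH\iota)^C$.

**Theorem 2.** Run stepwise PRVI without scouting, with $c_h=0$, $\alpha'=0$ and $\tau=\omega_j=\nu_{j,h}=1$. For a sufficiently large absolute constant $C_1$, set

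$$\lambda=C_1\iota^2(R^2+d^3H^3),\qquad\beta=4\sqrt{\lambda d},\qquad\alpha=C_1(dH)^{3/2}\sqrt\iota.$$

With probability at least $1-\delta$, $\mathrm{Regret}(K)=O\big(\iota^{3/2}(RdH+(dH)^{5/2})\sqrt T\big)$.

**Theorem 3.** Let $d\ge2$ and $K\ge R^2d^2$. Every algorithm has expected regret at least $R(d-1)\sqrt{HT}/(4\pi)$ on some instance with no noise and an i.i.d. baseline.

### 6.1 Proof sketch

Complete proofs are in the supplement. We outline the proof of Theorem 1, where we may assume that $K$ is large. Write

$$\hat u=\theta-\hat\theta,\qquad n_j=\|\phi\|_{\Lambda_j^{-1}},\qquad\bar n_j=\min\{1,n_j\},\qquad E_{j,h}=\Psi_{j,h}-P_j\bar\Psi_{j+1,h}\quad(j<h).$$

Call a main episode $k$ **good** if the following hold for all indices.

- **(G1)** $\|\hat u_h\|_{\Sigma_h}\le\beta-1$.
- **(G2)** Every call of Plan satisfies (5).
- **(G3)** $\mathbb E_k|\hat u_h^\top\Delta_{j,h}|\le\kappa^8$ for $j\in J$. In every call of Plan, $|\hat u_h^\top E_{j,h}|\le\kappa^{-1/2}(\kappa^2\bar n_j+\bar n_j^2)$ at all state-action pairs.
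- **(G4)** $\mathbb E_k\big|\bar\sigma_j^2-\max\{1,\mathbb V_jV_{j+1}^\star(s_j,a_j)\}\big|\le\kappa^8$.

The next two lemmas hold on an event $\mathfrak E$ of probability at least $1-\delta$. By induction, they show that every main episode is good.

**Bounding the reward error.** By (G3), the total error of the instruments is much smaller than $1/\gamma'$. The weights $\nu_{j,h}$ then make its effect negligible.

**Lemma 1.** If all earlier main episodes are good, then main episode $k$ satisfies (G1).

**Bounding the value error.** The function $U_j$ comes from a large class and is not monotone across episodes. However, scouting makes $U_j-V_j^\star$ small under every policy, from the initial state of every earlier main episode. Only the fixed function $V_j^\star$ then contributes to the leading part of the bonus.

**Lemma 2.** If all earlier main episodes are good and main episode $k$ satisfies (G1), then episode $k$ is good.

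**Summing the bonuses.** Proposition 2 bounds the regret by bonuses along the agent's own trajectories. The transition bonuses sum to $\widetilde O(dH\sqrt T)$. The pair bonuses sum to $\widetilde O(RdH\sqrt{|J|K})$, where $|J|$ is $H$ or $1$.

### 6.2 Comparison to other approaches and bounds

For unconfounded linear MDPs, every algorithm has worst-case expected regret $\Omega(dH\sqrt T)$, once $d,H$ exceed absolute constants and $K$ exceeds a polynomial in $d,H$ [Zhou et al., 2021; Hu et al., 2022, Lemma E.1]. Theorem 1(a) is thus optimal up to logarithms for constant $R$ and large $K$. Adding Theorem 3 shows that Theorem 1(b) is optimal in the same sense for every $R$.

To compare with ACVI, treat $r_{\max}$ and $\sigma$ as constants and ignore logarithms. The ACVI bound is below the trivial bound $2T$ only when $T\gtrsim d^8H^6$. In that range it is at least of order $d^4H^3\sqrt T$. Theorem 2 therefore improves it wherever it is nontrivial. On the instances that both cover, Theorem 2 also improves the $d^5H^4\sqrt T$ bound of Liu et al. [2026].

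## 7 Discussion

A constant-size adversarial baseline does not change the optimal leading-order regret in a linear MDP, even for polynomial-time algorithms. The default action, whose removal Anonymous [2021] proposed as future work, is unnecessary.

Two gaps remain. The exponent $C$ in Theorem 1 is very large, and we have not optimized it. Also, when $R$ grows, our polynomial-time bound exceeds the minimax rate by a factor of order $\min\{R,\sqrt H\}$. We do not know whether that factor can be removed efficiently.

# Supplementary Materials

## A Glossary and conventions

| Symbol | Meaning |
|---|---|
| $\Sigma_h$, $\Lambda_h$ | Weighted Gram matrices for rewards and for transitions |
| $\Gamma_h$, $G_h$ | Their scouting counterparts; $\Sigma_h\succeq\tau\Gamma_h$ and $\Lambda_h\succeq\tau G_h$ |
| $\hat u$, $u$ | $\theta-\hat\theta$, and $\theta-\vartheta$ in a call of Plan |
| $n_j$, $\bar n_j$ | Transition width, and its truncation at 1 |
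| $\mathcal H_j$ | Everything determined just before coin $\xi_j$ is tossed |
| $\eta_j^i(g)$ | $g(s_{j+1}^i)-P_jg(s_j^i,a_j^i)$ |

**Large $K$.** Let $M=2RdH\iota$. In Sections B.2 to E we assume $K\ge M^{C_0}$ for a large absolute constant $C_0$. For smaller $K$, Theorem 1 follows from $\mathrm{Regret}(K)\le2HK$.

The symbol $\mathrm{poly}$ denotes $M^c$, where $c$ is an absolute constant that may change between occurrences and does not depend on $C_0$. We choose $C_0$ so that each of the finitely many such factors is at most $\kappa^{-1/4}$. Conditions (G1)–(G4) contain no such factor, so none accumulates in the induction. Note that

$$1/\gamma=\kappa^2\sqrt K,\qquad1/\gamma'=\kappa\sqrt K.$$

**The event $\mathfrak E$.** The proof of Theorem 1 invokes fewer than twenty families of concentration bounds. Each family receives failure probability $\delta/20$, divided equally among its members. The event $\mathfrak E$ is that all these bounds hold.

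## B Properties of the estimators

### B.1 Concentration

**Fact 1** [Abbasi-Yadkori et al., 2011, Theorem 1]. Let $x_i$ be predictable, and let $\eta_i$ be conditionally centered with $|\eta_i|\le b$. Put $A_k=I+\sum_{i<k}x_ix_i^\top$. With probability at least $1-p$, for all $k$,

$$\Big\|\sum_{i<k}x_i\eta_i\Big\|_{A_k^{-1}}^2\le2b^2\log\big(\sqrt{\det A_k}/p\big).$$

**Fact 2.** Let $Z_i\in[0,b]$ be $\mathcal F_{i+1}$-measurable. With probability at least $1-2p$, for all $k$, each of $\sum_{i<k}Z_i$ and $\sum_{i<k}\mathbb E_iZ_i$ is at most twice the other plus $2b\log(1/p)$.

This follows from Ville's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**Fact 3.** If $A_{i+1}\succeq A_i+\sum_lx_{il}x_{il}^\top$, $A_1\succ0$ and $A_{K+1}\preceq K^2A_1$, then $\sum_i\min\{1,\sum_l\|x_{il}\|_{A_i^{-1}}^2\}\le4d\iota$.

Indeed, the $i$th term is at most $2\log(\det A_{i+1}/\det A_i)$.

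We also need a Freedman-type bound, similar to those of Zhou et al. [2021] and Zhou and Gu [2022].

**Lemma 3.** Let $A_i$ be $\mathcal F_i$-measurable and nondecreasing, with $K^{-1}I\preceq A_i\preceq K^2I$. Let $X_i\in\mathbb R^d$ and $Y_i\succeq0$ be $\mathcal F_{i+1}$-measurable, with

$$\mathbb E_iX_i=0,\qquad\mathbb E_iX_iX_i^\top\preceq\mathbb E_iY_i,\qquad X_iX_i^\top\preceq b^2A_i,\qquad Y_i\preceq b^2A_i.$$

Put $\ell=3d\iota+\log(1/p)$ and fix $v\ge8b^2\ell$. With probability at least $1-p$, for all $k$,

$$\sum_{i<k}Y_i\preceq vA_k\quad\Longrightarrow\quad\Big\|\sum_{i<k}X_i\Big\|_{A_k^{-1}}\le12\sqrt{v\ell}.$$

*Proof.* Let $t=\sqrt{\ell/(8v)}$, so that $tb\le1/8$. For a grid vector $w$, put

$$x_i=t\,w^\top X_i\,\mathbb 1\{\|w\|_{A_i}\le2\},\qquad z_i=t^2\,w^\top Y_iw\,\mathbb 1\{\|w\|_{A_i}\le2\}.$$

Then $|x_i|\le1/4$ and $0\le z_i\le1/16$, so $(x_i-2z_i)^2\le2x_i^2+z_i/2$. We also have $\mathbb E_ix_i^2\le\mathbb E_iz_i$. The inequality $e^y\le1+y+\frac34y^2$ for $|y|\le1$ now gives $\mathbb E_ie^{x_i-2z_i}\le1$.

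At most $e^{3d\iota}$ grid vectors have $\|w\|_\infty\le2\sqrt K$. By Ville's inequality and a union bound, with probability at least $1-p$, all of them satisfy $\sum_{i<k}x_i\le2\sum_{i<k}z_i+\ell$ for every $k$.

Suppose $S=\sum_{i<k}X_i\ne0$, and take $w=\lfloor A_k^{-1}S/\|S\|_{A_k^{-1}}\rceil$. The rounding error has $A_k$-norm at most $\sqrt d/K\le1/2$. So all the indicators equal one, and $w^\top S\ge\frac12\|S\|_{A_k^{-1}}$. Hence $\|S\|_{A_k^{-1}}\le16tv+2\ell/t\le12\sqrt{v\ell}$. ∎

When the union bound is only over the $H$ steps, $\ell\le4d\iota$.

### B.2 Transition regression

Clipping and projection ensure that $\|\Psi_{j,h}\|\le2$, $N(\Delta_j)\le3L/4$ and $|V_j|\le4L$. All Gram matrices lie between $K^{-1}I$ and $K^2I$.

We need regression bounds for the following functions:

- $W_j$ and the coordinates of $F_{j,h}^{\pi^0}$ and $F_{j,h}^{\pi^1}$;
- $V_j^\star$, $V_j$, $V_j^2$ and $U_j-V_j^\star$;
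- $u_h^\top\bar\Psi_{j,h}$, $\hat u_h^\top\bar\Psi_{j,h}$ and the coordinates of $\bar\Psi_{j,h}$.

Given the MDP, each is specified by $O(d^2H)$ grid numbers: the rounded step-$j$ regression coefficients, the rounded Gram matrices, and the vectors $c_j,\vartheta,\hat\theta$. Let $\mathcal G$ contain all functions of these forms whose parameters lie in $[-K^2,K^2]$ and whose sup norm is at most $16L^2$. This class is deterministic, and $\log|\mathcal G|=O(d^2H\iota)$.

A target bounded by $16L^2$ has a regression coefficient of norm at most $16L^2K/\tau\le K^2$. So the scout's functions always belong to $\mathcal G$, and the others do whenever (G1) holds.

Call $g\in\mathcal G$ **flat** at episode $k$ and step $j$ if $\mathbb E_i\mathbb V_jg(s_j^i,a_j^i)\le\kappa^8$ for every main episode $i<k$. The function $g$ is held fixed in this expectation.

**Lemma 4.** On $\mathfrak E$, for all $k$, $j$ and $g\in\mathcal G$, we have $|(\tilde P_j-P_j)g|\le\mathrm{poly}\,\|\phi\|_{G_j^{-1}}$. Moreover, $\|\hat w_j(g)-w_j(g)\|_{\Lambda_j}$ is at most

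(a) $\mathrm{poly}$, always;

(b) $\mathrm{poly}\,\kappa^2$, if $g$ is flat;

(c) $35\sqrt{d\iota}$, if $g=V_{j+1}^\star$ and all earlier main episodes satisfy (G4).

*Proof.* Rounding a coefficient changes it by at most $\sqrt d/K$ in any of our Gram norms. The first claim then follows from Fact 1, a union bound over $\mathcal G$, and $\|w_j(g)\|\le\mathrm{poly}$. Next,

$$\Lambda_j\big(\hat w_j(g)-w_j(g)\big)=\tau\Big(-w_j(g)+\sum_{\text{scouting }i<k}\phi_j^i\eta_j^i(g)\Big)+\sum_{\text{main }i<k}X_i,\qquad X_i=\omega_j^i\phi_j^i\eta_j^i(g).$$

Since $\Lambda_j\succeq\tau G_j$, the first term has $\Lambda_j^{-1}$-norm at most $\mathrm{poly}\sqrt\tau$.

For the second term, (8) gives $(\omega_j^i)^2\phi_j^i\phi_j^{i\top}\preceq\gamma^2\Lambda_j^i$. We apply Lemma 3 with $A_i=\Lambda_j^i$ and $b=\mathrm{poly}\,\gamma$, setting $X_i$ and $Y_i$ to zero in scouting episodes. Each choice of $v$ below satisfies $v\ge8b^2\ell$.

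(a) Take $Y_i=4\|g\|_\infty^2(\omega_j^i)^2\phi_j^i\phi_j^{i\top}$ and $v=(32L^2)^2$, with a union bound over $\mathcal G$.

(b) Take $Y_i=\gamma^2\,\mathbb E_i[\mathbb V_jg]\,\Lambda_j^i$ and $v=\gamma^2K\kappa^8=\kappa^4$, with a union bound over $\mathcal G$.

(c) Take

$$Y_i=(\omega_j^i\bar\sigma_j^i)^2\phi_j^i\phi_j^{i\top}+\gamma^2\,\mathbb E_i\big[(\mathbb V_jV_{j+1}^\star-(\bar\sigma_j^i)^2)_+\big]\Lambda_j^i.$$

Since $\omega_j\bar\sigma_j^2\le1$, (G4) gives $\sum_{i<k}Y_i\preceq(1+\kappa^4)\Lambda_j^k$. Take $v=2$. No union bound over $\mathcal G$ is needed, so the second term is at most $12\sqrt{8d\iota}\le34\sqrt{d\iota}$. ∎

### B.3 Scouting

**Lemma 5.** On $\mathfrak E$, the following hold.

(a) If episode $i$ is main, then $|c_h^{i\top}\theta_h|\le2$. For every $k\ge i$ and every policy $\pi$ started from $s_1^i$, with the matrices held fixed,

$$\mathbb E^\pi\|\phi_h\|_{(\Lambda_h^k)^{-1}}\le\kappa^{10},\qquad\mathbb E^\pi\|\phi_h-c_h^i\|_{(\Sigma_h^k)^{-1}}\le\kappa^{10}.\tag{9}$$

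(b) There are at most $\mathrm{poly}\,\kappa^{-46}$ scouting episodes.

(c) For all $k$ and $h$, $\big\|\sum_{\text{scouting }i<k}x_h^i(y_h^i-x_h^{i\top}\theta_h)\big\|\le\mathrm{poly}\,\kappa^{-23}$.

*Proof.* True conditional feature means lie in the unit ball, and projection is nonexpansive. Lemma 4 and backward induction therefore give, for $\pi\in\{\pi^0,\pi^1\}$,

$$\|F_{1,h}^\pi(s_1)-\mathbb E^\pi\phi_h\|\le\mathrm{poly}\;\mathbb E^\pi\sum_j\|\phi_j\|_{G_j^{-1}}.\tag{10}$$

The regression error for $W_{h+1}$ is at most $(\kappa^{-1}-1)\|\phi\|_{G_h^{-1}}$. Also $\|\phi\|_{G_h^{-1}}+\|\phi-c_h\|_{\Gamma_h^{-1}}\le4$. By (6) and backward induction,

$$\sup_\pi\mathbb E^\pi\sum_h\big(\|\phi_h\|_{G_h^{-1}}+\|\phi_h-c_h\|_{\Gamma_h^{-1}}\big)\le W_1(s_1)\le\mathbb E^{\pi^1}\sum_h\big(4\kappa^{-1}\|\phi_h\|_{G_h^{-1}}+3\|\phi_h-c_h\|_{\Gamma_h^{-1}}\big).\tag{11}$$

(a) In a main episode, $W_1(s_1)\le\kappa^{22}$. Since $\Lambda_h^k\succeq\tau G_h^i$, $\Sigma_h^k\succeq\tau\Gamma_h^i$ and $\sqrt\tau=\kappa^{12}$, (11) implies (9). By (10), $c_h$ is within $\mathrm{poly}\,\kappa^{22}$ of $\mathbb E^{\pi^0}\phi_h$. This gives $|c_h^\top\theta_h|\le2$.

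(b) In a scouting episode, put $B_i=\sum_h(\|\phi_h\|_{G_h^{-1}}+\|x_h\|_{\Gamma_h^{-1}})\le3H$. By Facts 2 and 3 and Cauchy–Schwarz, $\sum_i\mathbb E_iB_i\le\mathrm{poly}\sqrt t$ over the first $t$ scouting episodes. By the triangle inequality and Jensen's inequality,

$$\|\phi_h-c_h\|_{\Gamma_h^{-1}}\le\|x_h\|_{\Gamma_h^{-1}}+\mathbb E^{\pi^0}\|x_h\|_{\Gamma_h^{-1}}+\|\mathbb E^{\pi^0}\phi_h-c_h\|.$$

Each of $\pi^0,\pi^1$ is played with probability $1/2$. So (10) and (11) give

$$\kappa^{22}<W_1(s_1^i)\le\mathrm{poly}\,(\kappa^{-1}\mathbb E_iB_i+K^{-2}).$$

Summing over $t$ scouting episodes yields $\sqrt t\le\mathrm{poly}\,\kappa^{-23}$.

(c) The summand equals $x_h(m_h^\top\theta_h+f_h+\varepsilon_h)$, and $m_h^\top\theta_h+f_h$ is $\mathcal F_i$-measurable. By (10), the summand's conditional mean has norm at most $\mathrm{poly}\,\mathbb E_iB_i$. Over the first $t$ scouting episodes, these means sum to at most $\mathrm{poly}\sqrt t$. The centered sum obeys the same bound, by Azuma's inequality in each coordinate and a union bound over $t\le K$. Now use (b). ∎

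### B.4 Sums of widths

**Lemma 6.** Along every trajectory, with sums over main episodes,

$$\sum_k\bar n_j\le\Big(4d\iota\sum_k\bar\sigma_j^2\Big)^{1/2}+\frac{4d\iota}\gamma,\qquad\sum_k\bar n_j^2\le\frac{4d\iota}\gamma,\qquad\sum_k\sum_{j\in J}\|\Delta_{j,h}\|_{\Sigma_h^{-1}}\le\sqrt{4d\iota|J|K}+\frac{4d\iota}{\gamma'}.$$

*Proof.* Let $p_k=\min\{1,\omega_jn_j^2\}$, so that $\sum_kp_k\le4d\iota$ by Fact 3. By (8), $p_k\ge\min\{\bar n_j^2/\bar\sigma_j^2,\gamma\bar n_j\}$. Thus $\bar n_j\le\bar\sigma_j\sqrt{p_k}+p_k/\gamma$. Since $\gamma\le H^{-2}$, also $\bar n_j^2\le p_k/\gamma$. Summing, with Cauchy–Schwarz, gives the first two bounds.

For the third, let $p_{kj}=\nu_{j,h}\|\Delta_{j,h}\|_{\Sigma_h^{-1}}^2$. Then $\sum_jp_{kj}\le2H\gamma'\le1$, so $\sum_{k,j}p_{kj}\le4d\iota$ by Fact 3. Finally, $\|\Delta_{j,h}\|_{\Sigma_h^{-1}}\le\sqrt{p_{kj}}+p_{kj}/\gamma'$. ∎

## C Proof of Lemma 1

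Fix $h$, and abbreviate $\Delta_j=\Delta_{j,h}$ and $\nu_j=\nu_{j,h}$. Only coins with $j\le h$ contribute.

### C.1 Setup for the estimator

In a main episode, define

$$D_j=\mathbb E[\xi_j\phi_h\mid\mathcal H_j],\qquad E=\sum_{l=1}^{h-1}E_{l,h}(s_l,a_l),$$

where $E_{l,h}$ belongs to the executed plan. By telescoping, the predicted step-$h$ feature of the choice made by $\xi_j$ equals

$$\mathbb E\Big[\phi_h+\sum_{\max\{j,1\}\le l<h}E_{l,h}(s_l,a_l)\ \Big|\ \mathcal H_j,\xi_j\Big].$$

Multiply by $\xi_j$ and average over the coin. The terms of $E$ with $l<j$ are $\mathcal H_j$-measurable, so

$$\Delta_j-D_j=\mathbb E[\xi_jE\mid\mathcal H_j].\tag{12}$$

By (2), $e_h=c_h^\top\theta_h+f_h+\varepsilon_h+(\phi_h-c_h)^\top\hat u_h$. The updates therefore give

$$q_h^k-\Sigma_h^k\theta_h=-\lambda\theta_h+\tau\sum_{\text{scouting }i<k}x_h^i(y_h^i-x_h^{i\top}\theta_h)+\sum_{\text{main }i<k}(X_i+Z_i),\tag{13}$$

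where, with all quantities taken from episode $i$,

$$X_i=(c_h^\top\theta_h+f_h+\varepsilon_h)\sum_j\nu_j\xi_j\Delta_j,\qquad Z_i=\sum_j\nu_j\Delta_j\big(\xi_j(\phi_h-c_h)-\Delta_j\big)^\top\hat u_h.$$

### C.2 Computing the reward bound

We bound each part of (13) in the $(\Sigma_h^k)^{-1}$-norm. The first two terms contribute at most $\sqrt d+\mathrm{poly}\,\kappa$, by Lemma 5(c).

When applying Lemma 3, we set the increments to zero unless episode $i$ is main, satisfies (G1), and has $|c_h^\top\theta_h|\le2$. This condition is $\mathcal F_i$-measurable. On $\mathfrak E$ and under the lemma's hypothesis, it removes no term from (13).

**The terms $X_i$.** The vectors $\nu_j\xi_j\Delta_j$ are martingale differences within the episode. The quantity $c_h^\top\theta_h+f_h$ is fixed before them, and $\varepsilon_h$ is centered given them. Hence $\mathbb E_iX_i=0$.

The scalar factor in $X_i$ is at most $4R$ in absolute value. Lemma 3 applies with

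$$Y_i=16R^2\sum_j\nu_j^2\Delta_j\Delta_j^\top,\qquad b=4RH\gamma',\qquad v=16R^2.$$

These terms contribute at most $96R\sqrt{d\iota}$.

**The terms $Z_i-\mathbb E_iZ_i$.** Let $z_i=\|Z_i\|_{(\Sigma_h^i)^{-1}}$. By the definition of $\nu_j$,

$$z_i\le\gamma'\sum_j\big(|(\phi_h-c_h)^\top\hat u_h|+|\Delta_j^\top\hat u_h|\big)\le\mathrm{poly}\,\gamma'.$$

By (9), (G1) and (G3), $\mathbb E_iz_i^2\le\mathrm{poly}\,\gamma'^2\kappa^8$. Take $Y_i=\mathbb E_i[z_i^2]\,\Sigma_h^i$. Then $\sum_{i<k}Y_i\preceq\mathrm{poly}\,\kappa^6\,\Sigma_h^k$. Lemma 3, with $v=\kappa^4$ and $b=\mathrm{poly}\,\gamma'$, bounds this contribution by $\mathrm{poly}\,\kappa^2$.

**The terms $\mathbb E_iZ_i$.** We have $\mathbb E_iZ_i=\mathbb E_i\sum_j\nu_j\Delta_j(D_j-\Delta_j)^\top\hat u_h$. By (12) and (G3),

$$\|\mathbb E_iZ_i\|_{(\Sigma_h^i)^{-1}}\le H\gamma'\,\mathbb E_i|\hat u_h^\top E|\le H\gamma'\kappa^{-1/2}\,\mathbb E_i\sum_l(\kappa^2\bar n_l+\bar n_l^2).$$

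By Fact 2 and Lemma 6, the last expectations sum over $i$ to at most $\mathrm{poly}\,\kappa^2\sqrt K$. Since $\Sigma_h^k\succeq\Sigma_h^i$, these terms contribute at most $\mathrm{poly}\,\kappa^{1/2}$.

Adding the rounding error of $\hat\theta_h$ gives

$$\|\hat u_h\|_{\Sigma_h^k}\le96R\sqrt{d\iota}+\sqrt d+\mathrm{poly}\,\kappa^{1/2}\le\beta-1.\qquad∎$$

## D Proof of Lemma 2

Fix a call of Plan in episode $k$. By (G1), $\|u_h\|_{\Sigma_h}\le2\beta$, and so $\sum_h\|u_h\|\le L/4$.

Also fix a main episode $i\le k$, and define the seminorm

$$\langle g\rangle_j=\sup_\pi\mathbb E^\pi\big[\,|g(s_j,a_j)|\ \big|\ s_1=s_1^i\big].$$

It satisfies $\langle\max_a|g|\rangle_j=\langle g\rangle_j$ and $\langle P_jg\rangle_j\le\langle g\rangle_{j+1}$. By (9), $\langle n_j\rangle_j\le\kappa^{10}$.

**Step 1: the predicted features are close to the center.** The vector $P_j\bar\Psi_{j+1,h}$ lies in the ball onto which (4) projects, at distance at least $1/H$ from its boundary. Lemma 4(a) gives $\|(\hat P_j-P_j)\bar\Psi_{j+1,h}\|\le\mathrm{poly}\,n_j$. The projection is active only if this error exceeds $1/H$, and it then moves the vector by at most this error. Consequently,

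$$\|E_{j,h}\|\le\min\{4,\mathrm{poly}\,n_j\},\qquad\|\Psi_{j,h}-\hat P_j\bar\Psi_{j+1,h}\|\le\mathrm{poly}\,n_j^2.\tag{14}$$

For $j\le h$, let $\rho_{j,h}(s)=\max_a\|\Psi_{j,h}(s,a)-c_h^i\|_{\Sigma_h^{-1}}$. By (9), $\langle\rho_{h,h}\rangle_h\le\kappa^{10}$. By (14), $\rho_{j,h}\le\max_a(P_j\rho_{j+1,h}+\mathrm{poly}\,n_j)$ for $j<h$. Summing over steps gives

$$\langle\rho_{j,h}\rangle_j\le\mathrm{poly}\,\kappa^{10}.\tag{15}$$

Both $\|\bar\Psi_{j,h}-c_h^i\|_{\Sigma_h^{-1}}$ and $\|\Delta_{j,h}\|_{\Sigma_h^{-1}}$ are at most $\rho_{j,h}$.

**Step 2: $U$ is close to $V^\star$.** Recall that $\tilde Q_j$ is $\tilde Q_j^\circ$ clipped to an interval containing $Q_j^\star$. This observation did not use (5). By Lemma 4(a) and (14),

$$|\tilde Q_j-Q_j^\star|\le\min\big\{2L,\ \mathrm{poly}\,n_j+b_j+P_j|U_{j+1}-V_{j+1}^\star|\big\}\le\mathrm{poly}\,\kappa^{-1}n_j+P_j|U_{j+1}-V_{j+1}^\star|.$$

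The last inequality uses the bound $2L$ when $n_j>1$.

Next, $0\le V_j-\max_aQ_j\le3N(\Delta_j)$ and $|u^\top(\Psi_j-\bar\Psi_j)|\le4\beta\sum_{h\ge j}\rho_{j,h}$. Hence $|U_j-\max_a\tilde Q_j|\le\mathrm{poly}\sum_{h\ge j}\rho_{j,h}$. Together with (15), these bounds give

$$\langle U_j-V_j^\star\rangle_j\le\langle U_{j+1}-V_{j+1}^\star\rangle_{j+1}+\mathrm{poly}\,\kappa^9,\qquad\text{so}\qquad\langle U_j-V_j^\star\rangle_j\le\mathrm{poly}\,\kappa^9.\tag{16}$$

**Step 3: flatness.** For $g\in\mathcal G$ and any constant $m$ with $|m|\le\mathrm{poly}$,

$$\mathbb E_i\mathbb V_jg\le\langle(g-m)^2\rangle_{j+1}\le\mathrm{poly}\,\langle g-m\rangle_{j+1}.$$

Bounds (15) and (16) hold for every main episode $i<k$. Therefore $U_{j+1}-V_{j+1}^\star$ is flat, using $m=0$. Likewise $\hat u_h^\top\bar\Psi_{j+1,h}$ is flat, using $m=\hat u_h^\top c_h^i$.

**Step 4: (G2).** The map $\hat w_j$ is linear. Up to a rounding error of $\mathrm{poly}\,n_j/K$,

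$$\hat P_jV_{j+1}+\sum_{h>j}u_h^\top\hat P_j\bar\Psi_{j+1,h}=\phi^\top\hat w_j(V_{j+1}^\star)+\phi^\top\hat w_j(U_{j+1}-V_{j+1}^\star).$$

Apply Lemma 4(c) to the first term, Lemma 4(b) to the second, and (14) to the projections. The left side of (5) is then at most

$$\big(35\sqrt{d\iota}+\mathrm{poly}\,\kappa^2\big)n_j+\mathrm{poly}\,n_j^2\le b_j.$$

**Step 5: (G3).** Lemma 4(b) and (14) give $|\hat u_h^\top E_{j,h}|\le\mathrm{poly}\min\{1,\kappa^2n_j+n_j^2\}$, which implies the second claim.

The first claim follows from (15) with $i=k$. In the episodewise variant, use that $\|\Delta_{0,h}\|_{\Sigma_h^{-1}}$ is at most the average of $\rho_{1,h}(s_1^k)$ over the two selected plans.

**Step 6: (G4).** Take $i=k$ and $m=\sum_{h>j}u_h^\top c_h^k$. By (15) and (16), $\langle V_{j+1}+m-V_{j+1}^\star\rangle_{j+1}\le\mathrm{poly}\,\kappa^9$. Adding a constant does not change a variance, so

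$$|\mathbb V_jV_{j+1}-\mathbb V_jV_{j+1}^\star|\le\mathrm{poly}\;P_j|V_{j+1}+m-V_{j+1}^\star|.$$

If $n_j\le1$, the unclipped estimate in (8) is within $\mathrm{poly}\,n_j$ of $\mathbb V_jV_{j+1}$, by Lemma 4(a). Clipping is 1-Lipschitz and sends $\mathbb V_jV_{j+1}^\star$ to $\max\{1,\mathbb V_jV_{j+1}^\star\}$. If $n_j>1$, the difference in (G4) is at most $H^2\le H^2n_j$. Its expectation is therefore at most $\mathrm{poly}\,\kappa^9\le\kappa^8$. ∎

## E Proof of Theorem 1

Work on $\mathfrak E$. By Lemmas 1 and 2, every main episode is good. By Lemma 5(b), the scouting episodes cost at most $\mathrm{poly}\,\kappa^{-46}\le\sqrt K$ in total.

**Regret of a main episode.** We claim that

$$V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\le\mathbb E_kS_k+\frac1K,\qquad S_k=\sum_{j=1}^H\bar b_j(s_j,a_j)+3\sum_{j\in J}N(\Delta_j).\tag{17}$$

By (G1) and (6), $|\hat u^\top\psi|\le N(\psi)$ for all $\psi$. For the stepwise variant, (17) thus follows from parts 1 and 2 of Proposition 2.

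For the episodewise variant, the score of $\vartheta$ plus $\hat u^\top\bar\Psi_1^\vartheta(s_1)$ equals $U_1^\vartheta(s_1)$. By (G1), $\lfloor\theta\rceil$ is one of the candidates. Part 3 of Proposition 2 and Proposition 1 give, at $s_1$,

$$V_1^\star-\frac1K\le U_1^{\lfloor\theta\rceil}\le\frac12\big(U_1^{\vartheta^+}+U_1^{\vartheta^-}\big)+3N(\Delta_0).$$

Applying part 1 of Proposition 2 to both plans proves (17).

**Total variance.** Under any policy, $X_j=H-\sum_{l<j}r_l(s_l,a_l)-V_j^\star(s_j)$ is a submartingale with values in $[0,2H]$. Given the history through $a_j$, the next value $X_{j+1}$ has mean at least $X_j$ and variance $\mathbb V_jV_{j+1}^\star(s_j,a_j)$. Hence

$$\mathbb E_kX_{j+1}^2\ge\mathbb E_kX_j^2+\mathbb E_k\mathbb V_jV_{j+1}^\star,\qquad\text{so}\qquad\mathbb E_k\sum_j\mathbb V_jV_{j+1}^\star\le4H^2.$$

By (G4), $\mathbb E_k\sum_j\bar\sigma_j^2\le6H^2$. Fact 2 then gives $\sum_{k,j}\bar\sigma_j^2\le13H^2K$.

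**Summation.** We have $\bar b_j\le6\alpha\bar n_j+\mathrm{poly}\,\kappa^{-1}\bar n_j^2$ and $N(\Delta_j)\le3\beta\sum_h\|\Delta_{j,h}\|_{\Sigma_h^{-1}}$. Lemma 6 and Cauchy–Schwarz over $j$ yield

$$\sum_kS_k\le6\alpha\sqrt{52\,d\iota H^3K}+9\beta H\sqrt{4d\iota|J|K}+\mathrm{poly}\,\kappa\sqrt K.$$

Since $0\le S_k\le5HL$, Fact 2 and (17) give

$$\mathrm{Regret}(K)=O\Big(d\iota H\sqrt K\,\big(\sqrt H+R\sqrt{|J|}\big)\Big).$$

Taking $|J|=H$ proves (a), and taking $|J|=1$ proves (b). ∎

## F Proof of Theorem 2

We may assume $K\ge\lambda$, since otherwise $\mathrm{Regret}(K)\le2H\sqrt{\lambda K}$, which is within the claimed bound. Now $L=32H\sqrt d$, and the Gram matrices and regression coefficients stay in the ranges of Section B.2. Section B.1 and identities (12) and (13) did not use the large-$K$ assumption, so they remain available. Until the final display, implied constants do not depend on $C_1$.

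We prove by induction on $k$ that $\|\hat u_h\|_{\Sigma_h}\le\beta$ for all $h$. This implies $\|\hat u_h\|\le4\sqrt d$.

**Transitions.** Apply Fact 1 to all possible functions $V_{j+1}$ and $w^\top\bar\Psi_{j+1,h}$, where $w$ ranges over a $1/2$-net of the unit sphere. This class has log-cardinality $O(d^2H\iota)$. In every episode satisfying the induction claim, we obtain

$$|(\hat P_j-P_j)V_{j+1}|=O(Ld\sqrt{H\iota})\,n_j,\qquad\|E_{j,h}\|=O(d\sqrt{H\iota})\,n_j.\tag{18}$$

Hence (5) holds in that episode when $C_1$ is large.

**Rewards.** Fix $h$ and regroup (13) as

$$q_h^k-\Sigma_h^k\theta_h=-\lambda\theta_h+\sum_{i<k}X_i'+\sum_{i<k}\sum_j\Delta_j(D_j-\Delta_j)^\top\hat u_h,\qquad X_i'=\sum_j\Delta_j(\xi_je_h-D_j^\top\hat u_h).$$

We show that each of the three terms has $(\Sigma_h^k)^{-1}$-norm at most $\sqrt{\lambda d}$. For the first term this is immediate.

For the second, set $X_i'=0$ when the induction claim fails at episode $i$. Then $\mathbb E_iX_i'=0$. In the remaining episodes, $|e_h|\le2R+4\sqrt d$ and $|D_j^\top\hat u_h|\le4\sqrt d$. Lemma 3 applies with

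$$v=2(2R+4\sqrt d)^2+32Hd,\qquad Y_i=v\sum_j\Delta_j\Delta_j^\top,\qquad b^2=4H^2v/\lambda.$$

It gives the bound $24\sqrt{vd\iota}\le\sqrt{\lambda d}$.

By Cauchy–Schwarz, the third term is at most $4\sqrt d\,\big(\sum_{i,j}\|\Delta_j-D_j\|^2\big)^{1/2}$. Within an episode, let $S=\sum_j\xi_j(\Delta_j-D_j)$. Orthogonality of the increments and (12) give

$$\mathbb E_i\|S\|^2=\mathbb E_i\sum_j\|\Delta_j-D_j\|^2=\mathbb E_i[S^\top E].$$

By Cauchy–Schwarz and (18), this is at most $\mathbb E_i\|E\|^2=O(d^2H^2\iota)\,\mathbb E_i\sum_ln_l^2$. Here $n_l\le1$ and $\|\Delta_j-D_j\|\le3$. Two applications of Fact 2, together with Fact 3, give

$$\sum_{i,j}\|\Delta_j-D_j\|^2=O(d^3H^3\iota^2)\le\lambda/16.$$

Including rounding, $\|\hat u_h\|_{\Sigma_h^k}\le3\sqrt{\lambda d}+1\le\beta$. This completes the induction.

**Regret.** Proposition 2 now gives (17). Since $\sum_j\|\Delta_{j,h}\|_{\Sigma_h^{-1}}^2\le4H/\lambda\le1$, Facts 2 and 3 yield

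$$\mathrm{Regret}(K)=O\big(\alpha H\sqrt{d\iota K}+\beta H\sqrt{d\iota HK}+HL\iota\big).$$

Substituting $\alpha$, $\beta$ and $L$ proves the theorem. ∎

## G Proof of Theorem 3

We use Assouad's hypercube argument on $H$ parallel linear bandits. Take a single state, $\mathcal A=\{-1,0,1\}^{d-1}$ and $\phi(a)=(1,a)/\sqrt d$. Put $\epsilon=R/(2\pi\sqrt K)\le1/d$ and $r_h(a)=\epsilon\,v_h^\top a$, where $v_h\in\{\pm1\}^{d-1}$. Draw the baselines independently from the density $p(x)=R^{-1}\cos^2(\pi x/(2R))$ on $[-R,R]$. Assumption 1 holds, and $a=0$ is a default action.

Flipping one sign $v_{h,l}$ shifts the conditional law of each of the $K$ observations $y_h^k$ by at most $2\epsilon$. It leaves the conditional laws of all other observations unchanged. Since $\int((\sqrt p)')^2=\pi^2/(4R^2)$, each shifted pair has Hellinger affinity at least

$$1-\frac{\pi^2\epsilon^2}{2R^2}=1-\frac1{8K}.$$

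Integrating out the observations from last to first shows that the two laws of the whole interaction have affinity at least $7/8$. Their total variation distance is therefore at most $1/2$.

Coordinate $l$ of the action at step $h$ of episode $k$ contributes $\epsilon\,\mathbb E[1-v_{h,l}a_{h,l}^k]$ to the expected regret. Averaged over the two values of $v_{h,l}$, this is at least $\epsilon/2$. Averaging over all sign vectors and summing over $k,h,l$ gives

$$\frac{KH(d-1)\epsilon}{2}=\frac{R(d-1)\sqrt{HT}}{4\pi}.$$

Some sign vector has expected regret at least this large. ∎
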